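\documentclass[review,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{asu}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Finite time anti-synchronization of complex-valued neural networks with asynchronous delays: an exact cycle criterion for sign feedback and a sharp settling time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies finite time anti-synchronization of master-slave complex-valued neural networks under the delay-free controller formed by a linear term, a power term with exponent $\beta\in(0,1)$, and a sign term. The activations range over all odd functions with prescribed slope bounds, and the delays over all measurable functions with $t-\tau_{jk}(t)\to\infty$. We give a necessary and sufficient condition on the gains for local finite time anti-synchronization of this whole class. Its main part is that the sign gains must exceed the input mismatch, by however little, at one neuron of every cycle containing a delayed connection. When the inputs are known, all other neurons can be controlled continuously. The convergence is global under a spectral condition on the linear gains, which is also necessary for real nonnegative weights. For bounded delays, positive power gains and the strict spectral condition, the worst-case settling time from a bounded set is $\tau^*\ln\ln(1/\varepsilon)/\ln(1/\beta)+O(1)$ as the excess sign gain $\varepsilon$ tends to zero, where $\tau^*>0$ is the largest mean delay bound of a cycle. Finally, for injective delayed activations and measurable delays, no controller can avoid discontinuous action on a cycle made of delayed connections.
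\end{abstract}

\end{frontmatter}

\section{Introduction}

Complex-valued neural networks (CVNNs) process amplitude and phase together, which makes them natural models in signal processing and in problems involving waves \cite{hirose}. Their dynamics is often analysed by separating real and imaginary parts and estimating the resulting real system in a weighted norm. This approach allows asynchronous delays, that is, a different delay on each connection \cite{liuchen}.

Synchronization of a slave system with a master system goes back to \cite{pecora}. In anti-synchronization (A-SYN), the sum of the two states is driven to zero. Without delays, a continuous fractional power feedback can make such an error vanish in finite time \cite{bhat}. With delays this usually fails, because past errors keep acting after the present error has reached zero \cite{efimov}. Continuous feedback can still give faster than exponential decay \cite{polyakov,nekh}, but finite time results normally rely on delayed measurements or on a discontinuous sign term.

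Delay-free controllers with a sign term were studied in \cite{yang,zhou} by Lyapunov--Krasovskii functionals. Small sign gains can suffice in that approach, but the delays have to be differentiable. In \cite{wang18,wang19}, finite time A-SYN of real-valued networks was obtained by splitting the convergence into two phases. Liu and Li \cite{liuli} extended this method to CVNNs with bounded asynchronous delays. Their theorem imposes six families of inequalities on the linear, power and sign gains. In particular, each sign gain must dominate the total delayed coupling into its neuron. In \cite{liu20}, the power term was removed and unbounded delays satisfying a growth condition were admitted, while the sign gain still has to exceed a bound on the delayed coupling. Octonion-valued networks were treated by the same method in \cite{wangliu}.

These criteria are sufficient conditions, and they put a sign term on every neuron that receives a delayed signal. Since sign terms cause chattering, one would like to know where they are really needed, how small they can be, and how much time a small one costs. For delay-free consensus protocols, mixtures of sign and continuous nodes were considered in \cite{wei}. We do not know of corresponding results for delayed networks.

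This paper answers the three questions for the controller and the class of activations of \cite{liuli}, with an optional feedforward term for the external inputs.
\begin{enumerate}
\item Theorem \ref{t1} characterizes the gains that give local finite time A-SYN for all admissible activations, inputs and possibly unbounded delays. It gives global convergence under a spectral condition weaker than the linear gain conditions of \cite{liuli}. That condition is also necessary if the weights are real and nonnegative.
\item Theorem \ref{t2} determines, up to a bounded additive term, how the worst-case settling time grows as the excess sign gain tends to zero. It assumes bounded delays, positive power gains and the strict spectral condition.
\item Theorem \ref{t3} determines which neurons need discontinuous inputs when arbitrary controllers are allowed. It assumes that the inputs and the undelayed activations are known, and its negative part uses injective delayed activations and measurable delays.
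\end{enumerate}

Several tools come from earlier work. The weighted maximum norm and the division into phases follow \cite{wang18,liuli}. Comparison arguments for delays with $t-\tau(t)\to\infty$ are standard for positive systems \cite{feyz}. Sets of nodes meeting all cycles were shown in \cite{fiedler} to determine the long-time dynamics of dissipative networks. Maximum cycle means and their potentials belong to max-plus algebra \cite{baccelli}.

Section \ref{model} describes the model. Section \ref{main} contains the theorems and their proofs. Section \ref{nu} gives two examples, and Section \ref{conclude} concludes.

\textit{Notations.} We write $w=w^R+\ii w^I$ for $w\in\mathbb C$, and $\ell,\ell'$ range over $\{R,I\}$. Also $a^+=\max(a,0)$ and $\ln^+a=(\ln a)^+$. The largest real part of an eigenvalue of a matrix $W$ is $s(W)$. Vector inequalities are componentwise.

\section{Model description}\label{model}

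For $j=1,\dots,n$, the master and slave networks are
\begin{align}
\dot x_j&=-d_jx_j+\sum_{k=1}^na_{jk}f_k(x_k(t))+\sum_{k=1}^nb_{jk}g_k(x_k(t-\tau_{jk}(t)))+H_j,\label{master}\\
\dot y_j&=-d_jy_j+\sum_{k=1}^na_{jk}f_k(y_k(t))+\sum_{k=1}^nb_{jk}g_k(y_k(t-\tau_{jk}(t)))+H_j+u_j,\label{slave}
\end{align}
where $d_j>0$, $A=(a_{jk})$ and $B=(b_{jk})$ are complex matrices, $H_j\in\mathbb C$, and $u_j$ is the control. The initial functions are bounded and continuous on $(-\infty,0]$. The A-SYN error is $e_j=x_j+y_j$.

Fix positive constants $\lambda_k^{\ell\ell'},\gamma_k^{\ell\ell'}$, nominal inputs $\widehat H_j\in\mathbb C$, and tolerances $h_j^\ell\ge0$.

\begin{asu}\label{a1}
The functions $f_k,g_k:\mathbb C\to\mathbb C$ are odd. The difference quotients of $f_k^\ell(w)$ in the variable $w^{\ell'}$ lie in $[0,\lambda_k^{\ell\ell'}]$, and those of $g_k^\ell(w)$ lie in $[-\gamma_k^{\ell\ell'},\gamma_k^{\ell\ell'}]$.
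\end{asu}

\begin{asu}\label{a2}
The delays are measurable and nonnegative, and $t-\tau_{jk}(t)\to\infty$ as $t\to\infty$. The inputs satisfy $|H_j^\ell-\widehat H_j^\ell|\le h_j^\ell$.
\end{asu}

Assumption \ref{a1} is the assumption of \cite{liuli}. A choice of activations, delays and inputs satisfying both assumptions is called an \emph{admissible network}. The numbers $d_j,a_{jk},b_{jk}$ stay fixed.

A \emph{channel} is a pair $p=(j,\ell)$. We write $e_p=e_j^\ell$, and likewise $u_p,H_p,\widehat H_p,h_p$. Put
\[
z_p=|e_p|,\qquad \|e_0\|=\sup_{t\le0}\max_pz_p(t).
\]
Define the boxes
\[
\Lambda_k^{\ell'}=\{\zeta\in\mathbb C:0\le\zeta^\ell\le\lambda_k^{\ell\ell'}\ \forall\ell\},\qquad
\Gamma_k^{\ell'}=\{\zeta\in\mathbb C:|\zeta^\ell|\le\gamma_k^{\ell\ell'}\ \forall\ell\}.
\]
By oddness, and by changing one real variable at a time,
\begin{equation}\label{incr}
f_k(x_k)+f_k(y_k)=f_k(y_k)-f_k(-x_k)=\zeta_Re_k^R+\zeta_Ie_k^I
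\end{equation}
for some $\zeta_{\ell'}\in\Lambda_k^{\ell'}$. The same holds for $g_k$ with $\Gamma_k^{\ell'}$. For $p=(j,\ell)$ and $q=(k,\ell')$, let $\tau_{pq}=\tau_{jk}$ and
\begin{gather*}
P_{pp}=\max_{\zeta\in\Lambda_j^\ell}(a_{jj}\zeta)^\ell,\qquad
P_{pq}=\max_{\zeta\in\Lambda_k^{\ell'}}|(a_{jk}\zeta)^\ell|\quad(q\ne p),\\
Q_{pq}=\max_{\zeta\in\Gamma_k^{\ell'}}|(b_{jk}\zeta)^\ell|.
\end{gather*}
Both $P$ and $Q$ are nonnegative $2n\times2n$ matrices.

\begin{mydef}
The graph $\mathcal G$ has the neurons as vertices, and an edge $k\to j$ whenever $a_{jk}\ne0$ or $b_{jk}\ne0$. The edge is \emph{delayed} if $b_{jk}\ne0$. Cycles are simple and directed, and loops count as cycles. A cycle is \emph{delayed} if at least one of its edges is delayed.
\end{mydef}

When the delays have given bounds $\tau_{jk}(t)\le\bar\tau_{jk}$ with $\bar\tau_{jk}>0$, we put $\tau=\max\bar\tau_{jk}$. The edge $k\to j$ then has weight $\vartheta_{jk}=\bar\tau_{jk}$ if it is delayed, and $\vartheta_{jk}=0$ otherwise. The \emph{mean} of a cycle is its total weight divided by its number of edges.

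\begin{mydef}
The settling time of a solution is $\inf\{T\ge0:e(t)=0\text{ for all }t\ge T\}$. A controller achieves \emph{local finite time A-SYN} if there is $r_0>0$ such that the settling time is finite for every admissible network and all initial functions with $\|e_0\|<r_0$. It achieves \emph{global finite time A-SYN} if this holds with $r_0=\infty$.
\end{mydef}

We use three elementary facts.

\begin{lem}\label{l1}
Let $z$ be locally absolutely continuous on $[t_0,\infty)$, and let $c>0$ and $0<\beta<1$.
\begin{enumerate}
\item[(a)] Suppose $z(t_0)<0$ and $t^*$ is the first zero of $z$. If $\dot z\le F$ a.e.\ just before $t^*$, with $F$ continuous at $t^*$, then $F(t^*)\ge0$.
\item[(b)] If $\dot z\le-c$ a.e.\ on $\{z>r\}$, then $z(t)\le r$ for $t\ge t_0+(z(t_0)-r)^+/c$.
\item[(c)] If $z\ge0$ and $\dot z\le-cz^\beta$ a.e.\ on $\{z>0\}$, then $z(t)=0$ for $t\ge t_0+z(t_0)^{1-\beta}/(c(1-\beta))$.
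\end{enumerate}
\end{lem}

\begin{proof}
In (a), $F(t^*)<0$ would make $z$ decreasing, and hence positive, just before $t^*$. For (b), integrate over the intervals that make up $\{z>r\}$. None of them can start at level $r$. For (c), do the same with $z^{1-\beta}$.
\end{proof}

To show that finitely many functions stay strictly below given barriers, we apply (a) at the first time that one of them touches its barrier. We call this time the \emph{first contact}.

\section{Main results}\label{main}

We use the controller
\begin{equation}\label{ctrl}
u_p=-2\widehat H_p-\sign(e_p)\big[\mu_p|e_p|+\rho_p|e_p|^\beta+\eta_p\big],
\end{equation}
with $0<\beta<1$, $\mu_p\in\mathbb R$ and $\rho_p,\eta_p\ge0$. The controller of \cite{liuli} is the case $\widehat H=0$, $h_p=|H_p|$. If $H$ is known, we may instead take $\widehat H=H$ and $h=0$. A channel with $\eta_p=0$ has a continuous controller.

Solutions are understood in the Filippov sense, with $\sign(0)=[-1,1]$. They exist on $[0,\infty)$ and are unique. Indeed, the map $v\mapsto\sign(v)(\rho_p|v|^\beta+\eta_p)$ is maximal monotone. The scalar inclusion that it defines therefore has a unique solution for each integrable forcing, and two solutions with the same initial value differ by at most the $L^1$ distance of the forcings \cite{brezis}. All remaining terms are globally Lipschitz in the supremum norm of the past, so Picard iteration applies.

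For $p=(j,\ell)$ put
\[
c_p=d_j+\mu_p,\qquad m_p=\eta_p-2h_p,\qquad \psi_p(r)=\rho_pr^\beta+m_p,
\]
and let
\[
W=P+Q-\mathrm{diag}(c_p),\qquad K=1+\sum_p|c_p|+\sum_{p,q}(P_{pq}+Q_{pq}).
\]
Let $\rho_*$ be the smallest positive $\rho_p$, or $1$ if there is none. We call $m_p$ the \emph{margin} of channel $p$. A neuron is a \emph{relay neuron} if both of its channels have positive margin.

Adding \eqref{master} and \eqref{slave} and using \eqref{incr} gives, a.e.\ on $\{z_p>0\}$,
\begin{equation}\label{basic}
\begin{gathered}
\dot z_p\le-c_pz_p-\psi_p(z_p)+N_p(t),\\
N_p(t)=\sum_q\big[P_{pq}z_q(t)+Q_{pq}z_q(t-\tau_{pq}(t))\big].
\end{gathered}
\end{equation}

\subsection{The exact criterion}

\begin{thm}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, consider the conditions
\begin{enumerate}
\item[(C1)] $m_p\ge0$ for every channel $p$;
\item[(C2)] $\rho_p>0$ for every channel with $m_p=0$;
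\item[(C3)] every delayed cycle of $\mathcal G$ contains a relay neuron;
\item[(C4)] $s(W)\le0$.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}
\item[(i)] Controller \eqref{ctrl} achieves local finite time A-SYN if and only if (C1)--(C3) hold. In that case the zero error is Lyapunov stable. Otherwise, convergence in finite time already fails for some linear activations and arbitrarily small initial errors, with any prescribed positive constant delays.
\item[(ii)] If (C1)--(C4) hold, it achieves global finite time A-SYN.
\item[(iii)] If $A$ and $B$ are real and nonnegative, then (C1)--(C4) are also necessary for global finite time A-SYN.
\end{enumerate}
\end{thm}

The proof uses four lemmas. The first two give sufficiency. The other two give necessity and also lead to the settling time.

\begin{lem}\label{l2}
Let $J$ be a set of channels and let $\xi_p>0$ for $p\in J$. Suppose that $z_q(t)\to0$ for every $q\notin J$ such that $W_{pq}>0$ for some $p\in J$. If
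\[
L=\limsup_{t\to\infty}\max_{p\in J}z_p(t)/\xi_p
\]
is finite and positive, then $\psi_p(L\xi_p)\le L\sum_{q\in J}W_{pq}\xi_q$ for some $p\in J$.
\end{lem}

\begin{proof}
Suppose that the reverse strict inequality holds for all $p\in J$, and let $0<\sigma<L$. By Assumption \ref{a2}, for large $t$ all present and delayed values of $z_q$, $q\in J$, are at most $(L+\sigma)\xi_q$. Also, for large $t$ the terms of $N_p$ with $q\notin J$ sum to at most $\sigma$. On $\{z_p>(L-\sigma)\xi_p\}$, inequality \eqref{basic} then gives
\[
\dot z_p\le L\sum_{q\in J}W_{pq}\xi_q-\psi_p(L\xi_p)+o(1),
\]
where $o(1)$ does not depend on $t$ and tends to zero with $\sigma$. For small $\sigma$, the right side is a negative constant. By Lemma \ref{l1}(b), eventually $z_p\le(L-\sigma)\xi_p$ for all $p\in J$. This contradicts the definition of $L$.
\end{proof}

\begin{lem}\label{l3}
Assume (C1)--(C3), and let $\delta>0$ satisfy
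\begin{equation}\label{small1}
K(2n\delta)^{1-\beta}\le\rho_*/2.
\end{equation}
Suppose that, for $t\ge t_0$, we have $z_p(t)\le\delta$ for all $p$, and $z_p(t)=0$ whenever $m_p>0$. Then the settling time is finite. If the delays are bounded by $\tau$, it is at most $t_0+n(\tau+T_*)$, where
\[
T_*=\frac{2(2n\delta)^{1-\beta}}{\rho_*(1-\beta)}.
\]
\end{lem}

\begin{proof}
Delete the relay neurons from $\mathcal G$. List the strongly connected components $V_1,V_2,\dots$ of the remaining graph so that no edge goes from a later component to an earlier one. An edge inside a component lies on a cycle in that component. By (C3), it is not delayed.

Suppose that the errors of the relay neurons and of $V_1,\dots,V_{i-1}$ vanish from time $t_{i-1}\ge t_0$ on. This is true for $i=1$. Choose $t'\ge t_{i-1}$ such that $t-\tau_{jk}(t)\ge t_{i-1}$ for all $j,k$ and $t\ge t'$. For bounded delays, take $t'=t_{i-1}+\tau$.

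Let $J$ be the set of channels of $V_i$ with zero margin. The other channels of $V_i$ already vanish. For $p\in J$ and $t\ge t'$ we have $\rho_p\ge\rho_*$ and $N_p=\sum_{q\in J}P_{pq}z_q(t)$. Moreover, $\dot z_p=0$ a.e.\ on $\{z_p=0\}$. Thus $Z=\sum_{p\in J}z_p\le2n\delta$ satisfies, a.e.,
\[
\dot Z\le KZ-\rho_*\sum_{p\in J}z_p^\beta\le KZ-\rho_*Z^\beta\le-\tfrac12\rho_*Z^\beta.
\]
By Lemma \ref{l1}(c), $Z$ vanishes from $t_i=t'+T_*$ on. There are at most $n$ components, so the lemma follows.
\end{proof}

\begin{lem}\label{l4}
Let $\tau_{jk}(t)\le\bar\tau_{jk}$. Let $J$ be a set of channels with $m_p\ge0$ and $\rho_p>0$, on which \eqref{basic} holds with $N_p$ restricted to $q\in J$. For each neuron $j$ having a channel in $J$, let $E_j(t)$ be a positive multiple of $\exp(\kappa t)$, where $\kappa>0$. Assume that
\begin{equation}\label{edge}
E_k(t-\vartheta_{jk})\ge\beta E_j(t)
\end{equation}
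for every edge $k\to j$ between these neurons, and that
\begin{equation}\label{small2}
\Big(K+\frac{\kappa}{1-\beta}\Big)\delta^{1-\beta}<\rho_*.
\end{equation}
If $z_p<\delta\exp(-E_j)$ on $[t_1-\tau,t_1]$ for all $p=(j,\ell)\in J$, where $t_1\ge0$, then the same holds for all $t\ge t_1$. Moreover, the restricted sum satisfies $N_p\le K\delta\exp(-\beta E_j)$ for $t\ge t_1$.
\end{lem}

\begin{proof}
Let $U_j=\delta\exp(-E_j)$, which is decreasing. Suppose there is a first contact, at time $t^*$ in channel $p=(j,\ell)$. For $t_1\le t\le t^*$, each value of a channel of neuron $k$ that occurs in $N_p$ with a nonzero coefficient is at most
\[
U_k(t-\vartheta_{jk})\le\delta\exp(-\beta E_j(t)).
\]
The last bound also holds for $z_p(t)$. Hence $|c_p|z_p+N_p\le K\delta\exp(-\beta E_j)$.

Since $E\exp(-(1-\beta)E)\le1/(1-\beta)$ for $E>0$, we also have
\[
-\dot U_j=\kappa\delta E_j\exp(-E_j)\le\frac{\kappa\delta}{1-\beta}\exp(-\beta E_j).
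\]
Therefore, a.e.\ just before $t^*$,
\[
\frac{d}{dt}(z_p-U_j)\le\Big(K+\frac{\kappa}{1-\beta}\Big)\delta\exp(-\beta E_j)-\rho_*z_p^\beta.
\]
At $t^*$ we have $z_p^\beta=\delta^\beta\exp(-\beta E_j)$, so the right side is negative by \eqref{small2}. This contradicts Lemma \ref{l1}(a). Thus there is no contact, and the bound on $N_p$ holds for all $t\ge t_1$.
\end{proof}

The next lemma constructs a solution that converges slowly. The weights are fixed and have arbitrary phases, so other connections could cancel the signal travelling around a cycle. We rule this out by a suitable choice of the cycle.

\begin{lem}\label{l5}
Fix numbers $\bar\tau_{jk}>0$. Let $V$ be a set of neurons whose induced subgraph contains a delayed cycle. Let $\tau_V>0$ be the largest cycle mean in this subgraph, and put $\kappa=\ln(1/\beta)/\tau_V$. Suppose that each $j\in V$ has a designated channel $p(j)$ with $\rho_{p(j)}>0$ and $0\le m_{p(j)}\le\varepsilon$, where $\varepsilon\ge0$.

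For every $r>0$ there are an admissible network with linear activations and constant delays $\bar\tau_{jk}$, initial functions with $\|e_0\|<r$, and a constant $D>0$ independent of $\varepsilon$ and of the margins, such that
\[
e(t)\ne0\qquad\text{whenever }t\ge0\text{ and }\exp\big(-D\exp(\kappa t)\big)\ge\varepsilon.
\]
\end{lem}

\begin{proof}
\emph{Step 1: the cycle.} Among the cycles in $V$ with mean $\tau_V$, take one with the fewest edges. It is delayed because $\tau_V>0$. Number its neurons $1\to2\to\dots\to n_0\to1$, with indices taken modulo $n_0$, and write $p(i)=(i,\ell_i)$. Since the mean is $\tau_V$, there are numbers $\pi_i$ with
\[
\pi_i-\pi_{i-1}=\tau_V-\vartheta_{i,i-1}.
\]
Let $k\to i$ be any other edge between these neurons, so that $k\ne i-1$. Together with the arc from $i$ to $k$, which is empty if $k=i$, it forms a shorter cycle. The mean of that cycle is strictly less than $\tau_V$. Hence
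\[
\pi_k-\pi_i+\tau_V-\vartheta_{ik}>0.
\]
Put $E_i(t)=\Theta\exp(\kappa(t+\pi_i))$, where $\Theta>0$ is chosen below. As $\exp(-\kappa\tau_V)=\beta$, there is $\nu>1$, independent of $\Theta$, such that
\begin{equation}\label{gap}
E_{i-1}(t-\vartheta_{i,i-1})=\beta E_i(t),\qquad E_k(t-\vartheta_{ik})\ge\nu\beta E_i(t)
\end{equation}
for all $i$ and all these other edges $k\to i$.

\emph{Step 2: the network.} Set all activations outside the cycle to zero. If the edge $i\to i+1$ is delayed, put $f_i=0$ and $g_i(w)=\zeta_iw^{\ell_i}$ with $\zeta_i\in\Gamma_i^{\ell_i}$. Otherwise put $g_i=0$ and $f_i(w)=\zeta_iw^{\ell_i}$ with $\zeta_i\in\Lambda_i^{\ell_i}$. These functions satisfy Assumption \ref{a1}.

The coefficient with which $e_{p(i)}$ enters the equation of $e_{p(i+1)}$ along this edge is $(b_{i+1,i}\zeta_i)^{\ell_{i+1}}$ or $(a_{i+1,i}\zeta_i)^{\ell_{i+1}}$, respectively. The boxes have nonempty interior, so all these coefficients can be made nonzero. On a delayed edge we may replace $\zeta_i$ by $-\zeta_i$, so their product can be made positive. There are then signs $\sigma_i=\pm1$ such that, in the variables $v_i=\sigma_ie_{p(i)}$, all coefficients along the cycle are positive.

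Take $H_{p(i)}=\widehat H_{p(i)}+\sigma_ih_{p(i)}$, and $H_p=\widehat H_p$ in the other channels. Abbreviate $c_{p(i)},\rho_{p(i)},m_{p(i)}$ by $c_i,\rho_i,m_i$. While $v_i>0$,
\begin{equation}\label{cyc}
\dot v_i=-c_iv_i-\rho_iv_i^\beta-m_i+\omega_iv_{i-1}(t-\vartheta_{i,i-1})+\sum_{k\ne i-1}\omega_{ik}v_k(t-\vartheta'_{ik}).
\end{equation}
Here $\omega_i>0$, the sum runs over the other edges from Step 1, and $0\le\vartheta'_{ik}\le\vartheta_{ik}$. Let $K_1=\max_i\sum_{k\ne i-1}|\omega_{ik}|$.

\emph{Step 3: two barriers.} Choose $\delta\in(0,r)$ satisfying \eqref{small2}. Next choose $M>0$ so large that, for all $i$,
\[
\tfrac12\omega_iM-\rho_iM^\beta-K_1\delta\ge1.
\]
Finally choose $\Theta$ so large that, for all $i$ and $t\ge-\tau$,
\[
|c_i|\exp(-\nu(1-\beta)E_i)\le\tfrac12\omega_i,\qquad M\exp(-\nu E_i)<\tfrac12\delta\exp(-E_i).
\]
None of these choices involves the margins.

Take $v_i=\frac12\delta\exp(-E_i)$ on $[-\tau,0]$, extended by a constant to the left, and let all other initial errors be zero. The activations depend only on the channels $p(i)$. By \eqref{gap}, Lemma \ref{l4} applies to these channels and gives
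\[
|v_i(t)|<\delta\exp(-E_i(t)),\qquad t\ge-\tau.
\]

On $[-\tau,0]$, each $v_i$ lies strictly above the lower barrier $M\exp(-\nu E_i)$. Suppose that a lower barrier is first touched at $t^*>0$, by $v_i$. Up to that time all $v_k$ are positive, so \eqref{cyc} holds in the classical sense. Use the lower barrier for $v_{i-1}$, the upper barrier for the terms in the sum, and \eqref{gap}. At $t^*$ this gives
\begin{align*}
\dot v_i&\ge\exp(-\nu\beta E_i)\Big[\omega_iM-|c_i|M\exp(-\nu(1-\beta)E_i)-\rho_iM^\beta-K_1\delta\Big]-\varepsilon\\
&\ge\exp(-\nu\beta E_i)-\varepsilon.
\end{align*}
The lower barrier has a negative derivative and is reached from above, so $\dot v_i(t^*)<0$. With $D=\nu\beta\Theta\max_i\exp(\kappa\pi_i)$, it follows that $\exp(-D\exp(\kappa t^*))<\varepsilon$. Hence, if $\exp(-D\exp(\kappa t))\ge\varepsilon$, there is no contact in $[0,t]$, and $v_i(t)>0$ for all $i$.
\end{proof}

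\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Sufficiency in (i).} By (C1) and (C2), each $\psi_p$ is positive and nondecreasing on $(0,\infty)$, and $\psi_p(r)/r\to\infty$ as $r\downarrow0$. Choose $r_0$ such that $\psi_p(r)>Kr$ for all $p$ and $0<r\le r_0$.

Let $\|e_0\|<r\le r_0$. Just before a first contact of some $z_p$ with the level $r$, we have $\dot z_p\le Kr-\psi_p(z_p)$. This bound is negative at the contact. Therefore $z_p<r$ for all $p$ and $t$, which proves Lyapunov stability.

Apply Lemma \ref{l2} with all channels and $\xi_p=1$. If $L>0$, then $L\le r_0$ and $\psi_p(L)\le KL$ for some $p$, which is impossible. Thus $e(t)\to0$.

It follows that $N_p(t)\to0$. If $m_p>0$, then for large $t$ we have $\dot z_p\le-m_p/2$ a.e.\ on $\{z_p>0\}$. By Lemma \ref{l1}(b), $z_p$ vanishes after a finite time. Lemma \ref{l3} now shows that the settling time is finite.

\emph{Necessity in (i).} Suppose that (C1) or (C2) fails in channel $p$. Take $f=g=0$ and $H_p=\widehat H_p+h_p$. If $m_p<0$, then $2h_p\notin[-\eta_p,\eta_p]$, so $e_p$ cannot vanish on an interval. If $m_p=\rho_p=0$, then a positive error obeys $\dot e_p=-c_pe_p$ and never reaches zero.

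Now suppose that (C1) and (C2) hold and (C3) fails. Let $V$ be the set of neurons that are not relay neurons. It contains a delayed cycle, and each of its neurons has a channel with $m_p=0$ and $\rho_p>0$. Lemma \ref{l5} with $\varepsilon=0$ gives arbitrarily small initial errors for which $e(t)\ne0$ for all $t\ge0$.

\emph{Proof of (ii).} The off-diagonal entries of $W$ are nonnegative. Order its irreducible diagonal blocks so that $W_{pq}=0$ when $q$ belongs to a later block than $p$. Suppose that the errors of all blocks preceding a block $J$ tend to zero. By (C4) and the Perron--Frobenius theorem, there are $\xi_p>0$, $p\in J$, with $\sum_{q\in J}W_{pq}\xi_q\le0$ for all $p\in J$.

Choose $t_0$ such that, for $t\ge t_0$ and $p\in J$, the terms of $N_p$ with $q\notin J$ sum to at most $\psi_p(\xi_p)/2$. Choose $r\ge1$ such that $z_p<r\xi_p$ on $(-\infty,t_0]$ for all $p\in J$. Just before a first contact with these barriers,
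\[
\dot z_p\le c_p(r\xi_p-z_p)-\psi_p(z_p)+\tfrac12\psi_p(\xi_p).
\]
This bound is negative at the contact, so the errors in $J$ are bounded. Lemma \ref{l2} shows that they tend to zero, because $\psi_p(L\xi_p)>0$ for $L>0$. By induction $e(t)\to0$. The settling time is then finite by the last paragraph of the sufficiency proof above.

\emph{Proof of (iii).} In view of (i), it is enough to exclude $s(W)>0$. Take zero delays, $H=\widehat H$, and
\[
f_k^\ell(w)=\sum_{\ell'}\lambda_k^{\ell\ell'}w^{\ell'},\qquad g_k^\ell(w)=\sum_{\ell'}\gamma_k^{\ell\ell'}w^{\ell'}.
\]
Since $A$ and $B$ are real and nonnegative,
\[
\dot e_p\in\sum_qW_{pq}e_q-\sign(e_p)(\rho_p|e_p|^\beta+\eta_p).
\]
The function $Y=\sum_p(-e_p)^+$ satisfies $\dot Y\le KY$ a.e., so nonnegative initial errors stay nonnegative.

If $s(W)>0$, some irreducible block $J$ has an eigenvalue $s_J>0$ with a positive left eigenvector $\phi$. For $Z=\sum_{p\in J}\phi_pe_p$ and a suitable constant $K_2$,
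\[
\dot Z\ge s_JZ-K_2(1+Z^\beta).
\]
Hence $Z(t)\to\infty$ if $Z(0)$ is large enough.
\end{proof}

\begin{rem}
Theorem \ref{t1} contains the convergence statement of \cite[Theorem 1]{liuli}. Take $\widehat H=0$ and $h_p=|H_p|$. The two linear gain conditions of that theorem say that $W^0\xi<0$ for some $\xi>0$, where $W^0\ge W$ entrywise. They therefore imply $s(W)<0$. Its two power gain conditions imply $\rho_p>0$. Its two sign gain conditions say that
\[
m_p\ge\sum_qQ_{pq}.
\]
This makes every neuron with an incoming delayed edge a relay neuron, so (C1)--(C4) all hold. Theorem \ref{t1} removes the dependence of the sign gains on the size of $B$, requires positive margins at only one neuron of each delayed cycle, and admits unbounded delays.
\end{rem}

\begin{rem}
The necessity statements concern the class of admissible networks, which is the class covered by the criterion of \cite{liuli}. Smaller gains may suffice for one particular activation. For general complex weights, we do not claim that (C4) is necessary.
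\end{rem}

\subsection{The settling time}

Theorem \ref{t1} allows arbitrarily small margins. The next theorem shows how much time they cost.

\begin{thm}\label{t2}
Under Assumptions \ref{a1} and \ref{a2}, restrict the delays by $\tau_{jk}(t)\le\bar\tau_{jk}$, where $\bar\tau_{jk}>0$. Suppose that $\mathcal G$ has a delayed cycle, and let $\tau^*>0$ be its largest cycle mean. Fix linear and power gains with $s(W)<0$ and $\rho_p>0$ for all $p$.

Let $S$ be a set of neurons meeting every delayed cycle. Put $m_p=\varepsilon$ on the channels of $S$ and $m_p=0$ elsewhere. Let $T(r,\varepsilon)$ be the supremum of the settling times over these networks and all initial functions with $\|e_0\|<r$. Then, for $r>0$ and $0<\varepsilon\le1/3$,
\begin{equation}\label{time}
-C_2(r)\le T(r,\varepsilon)-\frac{\tau^*}{\ln(1/\beta)}\ln\ln\frac1\varepsilon\le\frac{\ln^+r}{\alpha}+C_1.
\end{equation}
The constants $\alpha>0$ and $C_1$ do not depend on $r$ or $\varepsilon$, and $C_2(r)$ does not depend on $\varepsilon$. The lower bound already holds for linear activations and constant delays.
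\end{thm}

\begin{proof}
Put $\kappa=\ln(1/\beta)/\tau^*$. Lemma \ref{l5}, applied to all neurons, gives
\[
T(r,\varepsilon)\ge\kappa^{-1}\big(\ln\ln(1/\varepsilon)-\ln D\big).
\]
This is the lower bound. For the upper bound, fix $\delta\le1/K$ satisfying \eqref{small1} and \eqref{small2}. The convergence has three phases.

\emph{Phase 1: exponential decay.} Since $s(W)<0$ and the off-diagonal entries of $W$ are nonnegative, there is $\xi$ with $W\xi<0$ and $\min_p\xi_p=1$ \cite{berman}. In particular, $c_p>0$. Choose $\alpha>0$ such that, for all $p$,
\[
(c_p-\alpha)\xi_p>\sum_q\big(P_{pq}+Q_{pq}\exp(\alpha\tau)\big)\xi_q.
\]
For $t\le0$ we have $z_p<r\xi_p\exp(-\alpha t)$. Just before a first contact, the derivative of the difference of the two sides is at most
\[
-c_pz_p+r\exp(-\alpha t)\Big[\alpha\xi_p+\sum_q\big(P_{pq}+Q_{pq}\exp(\alpha\tau)\big)\xi_q\Big].
\]
This is negative at the contact, so the bound holds for all $t$. Consequently $z_p<\delta/3$ on $[t_1-\tau,\infty)$, where
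\[
t_1=\tau+\alpha^{-1}\ln^+\big(3r\max_p\xi_p/\delta\big).
\]

\emph{Phase 2: doubly exponential decay.} Give the edge $k\to j$ the cost $\tau^*-\vartheta_{jk}$. No cycle has negative cost. Hence the least cost $\pi_j$ of a walk ending at $j$, with the empty walk included, is finite. It satisfies
\[
\pi_j\le0,\qquad \pi_j\le\pi_k+\tau^*-\vartheta_{jk}\quad\text{for every edge }k\to j.
\]
The functions $E_j(t)=\exp(\kappa(t-t_1+\pi_j))$ therefore satisfy \eqref{edge}. For $t\le t_1$ we have $E_j\le1$, and so $\delta\exp(-E_j)>\delta/3$. Lemma \ref{l4}, applied to all channels, gives $N_p\le\exp(-\beta E_j)$ for $t\ge t_1$. In particular, $N_p\le\varepsilon$ for all $p$ and all
\[
t\ge t_2=t_1+\tau^*-\min_j\pi_j+\kappa^{-1}\ln\ln(1/\varepsilon).
\]

\emph{Phase 3: extinction.} For a channel of $S$ and $t\ge t_2$, inequality \eqref{basic} gives $\dot z_p\le-\rho_*z_p^\beta$ a.e.\ on $\{z_p>0\}$. By Lemma \ref{l1}(c), these channels vanish from $t_2+T_*$ on. Lemma \ref{l3} then yields
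\[
T(r,\varepsilon)\le t_2+T_*+n(\tau+T_*).
\]
The quantities $\alpha,\xi,\delta,\pi_j,T_*$ do not depend on $r$ or $\varepsilon$, so \eqref{time} follows.
\end{proof}

\begin{rem}
The leading term in \eqref{time} does not depend on $S$. Placing the margin $\varepsilon$ on every neuron, instead of on a smallest set meeting the delayed cycles, changes the worst-case time only by an amount that stays bounded as $\varepsilon\to0$. Also, for fixed $r$, the largest deadline $T$ that one can afford determines the margin through $\ln(1/\varepsilon)\asymp\beta^{-T/\tau^*}$. The required margin is thus doubly exponentially small in the deadline.
\end{rem}

\subsection{Arbitrary controllers}

A controller with more information can cancel the undelayed connections. The following theorem shows that neither memory nor knowledge of the delays removes the need for discontinuous action on a cycle of delayed edges.

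\begin{thm}\label{t3}
Under Assumptions \ref{a1} and \ref{a2}, let $S$ be a set of neurons and let $\tau>0$.
\begin{enumerate}
\item[(i)] Suppose that a cycle consisting only of delayed edges avoids $S$, and that $g_k$ is injective for each neuron $k$ on it. There are measurable delays with values in $\{0,\tau\}$ that have the following property. Let $u$ be any locally integrable input such that each $u_j$, $j\notin S$, is continuous at a dense set of times. If the settling time is finite, then $e_k=0$ on $[-\tau,0]$ for every $k$ on the cycle.
\item[(ii)] Suppose that $S$ meets every cycle consisting only of delayed edges, and that $f$ and $H$ are known. Then there is a feedback depending only on $(x(t),y(t))$, with continuous components outside $S$, that achieves global finite time A-SYN for all admissible $g$ and delays.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Choose a measurable set $\Omega\subset[0,\infty)$ such that both $\Omega$ and its complement meet every subinterval in positive measure \cite{rudin}. Put $\tau_{jk}(t)=\tau\mathbf 1_\Omega(t)$ on the edges of the cycle, and set all other delays to zero. The functions $\widetilde g_k(t)=g_k(x_k(t))+g_k(y_k(t))$ are continuous. For $k$ on the cycle, oddness and injectivity show that $\widetilde g_k(t)=0$ exactly when $e_k(t)=0$.

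Suppose that all errors on the cycle vanish on $[T,\infty)$, where $T\ge0$. For an edge $k\to j$ of the cycle, the equation of $e_j$ reads
\[
0=F_j(t)+u_j(t)+b_{jk}\widetilde g_k(t-\tau\mathbf 1_\Omega(t))\qquad\text{for a.e. }t>T,
\]
where $F_j$ collects the remaining terms and is continuous.

Let $t_0>T$ be a continuity point of $u_j$. Approach $t_0$ through points where this equation holds, once inside $\Omega$ and once outside it. Since $b_{jk}\ne0$, we obtain
\[
\widetilde g_k(t_0-\tau)=\widetilde g_k(t_0)=0.
\]
Such points $t_0$ are dense, so $e_k=0$ on $[T-\tau,\infty)$. This holds for every $k$ on the cycle. Repeating the argument with $(T-\tau)^+$ in place of $T$ proves the claim after finitely many steps.

(ii) Add $-\sum_ka_{jk}(f_k(x_k)+f_k(y_k))$ to controller \eqref{ctrl}, and take $\widehat H=H$, $h=0$. Choose $\rho_p>0$ everywhere, $\eta_p>0$ on the channels of $S$, and $\eta_p=0$ elsewhere. Choose $\mu_p$ so that $c_p\ge\sum_qQ_{pq}$. Then \eqref{basic} holds with $P=0$, and (C1)--(C4) hold for the network with $A=0$. The proof of Theorem \ref{t1}(ii) uses only these facts.
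\end{proof}

\begin{rem}
Part (i) covers all piecewise continuous inputs, including sampled-data inputs. It relies on highly irregular delays, whereas the necessity in Theorem \ref{t1}(i) holds for constant delays. If every edge of $\mathcal G$ is delayed, the two graph conditions coincide. For known $H$, controller \eqref{ctrl} then attains the smallest possible number of discontinuously controlled neurons, among all controllers that work for every admissible network.
\end{rem}

\section{Numerical examples}\label{nu}

The values in this section are computed directly from the criteria.

\emph{Example 1.} Consider the two-neuron network of \cite{liuli}, with $d_1=0.5$, $d_2=1$, $H_1=0.1+0.1\ii$, $H_2=0.2+0.2\ii$, and
\[
A=\begin{pmatrix}1.2+0.2\ii&0.8+1.2\ii\\1+1.5\ii&0.4+0.2\ii\end{pmatrix},\qquad
B=\begin{pmatrix}0.2+1.2\ii&0.2+0.8\ii\\1.5+\ii&0.2+0.4\ii\end{pmatrix}.
\]
The slope bounds are $\lambda_k^{RR}=\lambda_k^{II}=0.5$, $\lambda_k^{RI}=\lambda_k^{IR}=1$ and $\gamma_k^{\ell\ell'}=1$. In the channel order $(1,R),(1,I),(2,R),(2,I)$,
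\[
P=\begin{pmatrix}0.6&1.2&1.2&0.8\\1.3&0.8&1.4&1.6\\1.5&1&0.2&0.4\\1.75&2&0.5&0.4\end{pmatrix},\qquad
Q=\begin{pmatrix}1.4&1.4&1&1\\1.4&1.4&1&1\\2.5&2.5&0.6&0.6\\2.5&2.5&0.6&0.6\end{pmatrix}.
\]
The row sums of $P+Q$ are $8.6,\ 9.9,\ 9.3,\ 10.85$. Hence $\mu=(8.1,9.4,8.3,9.85)$ gives $s(W)=0$. The gains used in \cite{liuli} are $(18,15,10,12)$.

Take $\widehat H=0$ and $h_p=|H_p|$. Both neurons carry a delayed loop. By Theorem \ref{t1}, global finite time A-SYN holds exactly when the sign gains exceed $0.2$ at neuron $1$ and $0.4$ at neuron $2$, and the power gains may be zero. The criterion of \cite{liuli} requires sign gains of at least $5$ and $6.6$.

\emph{Example 2.} Consider a directed ring of $n\ge2$ neurons with $d_j=1$, known inputs, and all slope bounds equal to $1/2$. Every link has weight $1+\ii$. Of the $n$ links, $n_d\ge1$ belong to $B$ and have delay bound $\tau$, and the others belong to $A$.

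The row sums of $P+Q$ are at most $2$, so $\mu_p=2$ gives $s(W)<0$. Take $\rho_p=1$, $\beta=1/2$, $\widehat H=H$ and $h=0$. The criterion of \cite{liuli} requires sign gains of at least $2$ at each of the $n_d$ neurons receiving a delayed link. By Theorem \ref{t1}, any sign gain $\varepsilon>0$ on the two channels of one arbitrary neuron suffices, and the sign term cannot be removed altogether. Here $\tau^*=n_d\tau/n$, so Theorem \ref{t2} gives, for fixed $r$ and $\varepsilon\to0$,
\[
T(r,\varepsilon)=\frac{n_d\tau}{n}\log_2\ln\frac1\varepsilon+O(1).
\]

\section{Conclusion}\label{conclude}

For CVNNs with odd, slope-bounded activations and asynchronous delays, we have characterized the gains of the linear, power and sign controller that give local finite time A-SYN for the whole class. A positive sign margin is needed at only one neuron of each delayed cycle, and a spectral condition makes the convergence global. For bounded delays, positive power gains and the strict spectral condition, the cost of a small margin is doubly logarithmic, with a coefficient given by the largest cycle mean. For injective delayed activations and measurable delays, discontinuous action on each cycle of delayed edges is unavoidable for any controller. The exact global threshold for the linear gains with general complex weights remains open.

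\end{document}
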